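# Limits of Scheduling and Power Control for Age of Information in Dense, Low-Threshold Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far channel access and power control can reduce the age of information (AoI) in a Poisson bipolar network with interacting queues, Bernoulli updates of fixed frequency $\xi$, Rayleigh fading, and path loss exponent $\alpha>2$. We let the decoding threshold $\theta$ tend to zero, with density $\lambda=\theta^{-\beta}$ and $2/\alpha<\beta<1$. In this regime the AoI of ALOHA diverges polynomially, even if access probabilities and powers are adapted to the entire topology. We show that the optimum over all policies, including centralized and non-causal ones, stays bounded. Outside a discrete set of exponents $\beta$, we identify its limit through a coloring problem in the plane. The limit is attained by letting each transmitter read its power from a common map. We find that: *i*) with fixed transmit power, the critical update frequency is $1/3$ and the optimal peak AoI at $\xi=1$ tends to $3$; *ii*) with power control, the limiting average AoI is a step function of $\beta$ whose lowest step is exactly $1/\xi+1/2$; and *iii*) this step ends at an exponent fixed by the least number of colors that makes monochromatic unit segments arbitrarily rare. A recent preprint identifies that number with the chromatic number of the plane.

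## I. Introduction

The AoI measures how old the freshest update held by a receiver is [2]. Yang, Xu, Wang, Feng, and Quek [1] analyzed it in a Poisson network whose queues interact through interference. Their transmitters use ALOHA at a common power, and they leave open what better channel access and power control could achieve. This article answers that question for dense networks with a small decoding threshold.

### A. Background and Motivation

The analysis in [1] approximates the stable region and the AoI under the first-come-first-serve (FCFS) and last-come-first-serve with preemption (LCFS-PR) disciplines. Related work adapts access probabilities to the local topology [3], tunes them jointly with the update frequency [4], or adds an age threshold [5]. Stability under random access is bounded in [6]. Each of these studies treats a particular family of protocols. We are not aware of an earlier determination of the optimal AoI over all policies in this model.

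A small threshold corresponds to a large spreading gain. A receiver then tolerates many distant interferers but can be blocked by one close interferer. This limits the spatial throughput of ALOHA to order $\theta^{-2/\alpha}$ [7]. Guard zones mitigate the effect [8]. The closest antecedent of our protocol is the work of X. Yang and de Veciana [9], who improve spatial reuse by deliberately clustering the contending nodes. We determine the best performance that any such arrangement can reach, and how power control changes it.

The answer involves the probabilistic Hadwiger–Nelson problem, which asks for a coloring of the plane under which a random unit segment is rarely monochromatic. Bourgeat, Heinrich, Melotti, and Robert [10] solved it for two colors, and further bounds appear in [11]. We use their results and prove no new bound for that problem. Our contribution is the reduction of the network problem to plane colorings, in both directions.

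### B. Approach and Summary of Results

We keep the queues of [1] and make no mean-field approximation. For the lower bound, we extract a coloring of the plane from an arbitrary power allocation. Nearly every successful link runs from a higher color to a lower one, and the density limits the number of colors. For the upper bound, we convert colorings into power maps. All results below concern fixed $\xi$, $\lambda=\theta^{-\beta}$, and $\theta\to0$.

- For $2/\alpha<\beta<1$, away from explicit breakpoints, we identify the critical update frequency, the optimal peak AoI at $\xi=1$, and the optimal average AoI for every $\xi$ (Theorems 1 and 2). With fixed power the first two are $1/3$ and $3$.
- With power control, the optimal average AoI tends to $1/\xi+1/2$ on an interval of exponents whose endpoint encodes a chromatic number of the plane (Corollary 1).
- For $\beta>2/\alpha$, every policy that draws powers independently across links and slots, given the topology, has average AoI of order at least $\lambda\theta^{2/\alpha}/\ln(1/\theta)$ (Theorem 3). This covers the protocols of [1] and [3].
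- For $\beta\ge1$ the optimum is $\lambda\theta$ up to a logarithmic factor (Theorem 4). For $2/\alpha<\beta<1$, fixed power, and $\xi=1$, an age deadline of five slots can be met with vanishing violation probability, while three slots cannot (Theorem 5).

Section II gives the model and Section III the results. Section IV evaluates them, and Section V concludes. Longer proofs are in the Appendix.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $\Phi$; $\lambda=\theta^{-\beta}$ | Set of links; density |
| $\alpha$; $\delta$; $h$ | Path loss exponent; $2/\alpha$; $\ln(1/\theta)$ |
| $M$; $q$ | Available and usable power levels, counting silence |
| $A^*$ | Optimal network average AoI |
| $m_q$; $\rho_q$; $w_q$ | Monochromatic probability, rate, and age constants |
| $\chi$; $\chi_0$ | Chromatic number of the plane; least $q$ with $m_q=0$ |

## II. System Model

### A. Network Structure

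We take the link length as the unit of distance. The transmitters $X_i$ form a Poisson point process of density $\lambda$. Each receiver $y_i$ lies at distance one from $X_i$ in an independent uniform direction. The set of links $\Phi$ is static.

At the start of each slot $t=1,2,\dots$, each transmitter receives a packet with probability $\xi\in(0,1]$, independently. Buffers are infinite and initially empty. Transmitter $i$ uses power $P_i$, which is zero if it is silent or its buffer is empty. It delivers one packet if

$$
P_iH_{ii}>\theta\Big(\sigma^2+\sum_{j\ne i}P_jH_{ji}\|X_j-y_i\|^{-\alpha}\Big). \tag{1}
$$

The fades $H_{ji}$ are unit exponentials, independent across pairs and slots. Failed packets remain in the buffer.

A *policy* chooses the powers and the packets to be sent. It may be centralized and may know all positions, fades, and arrivals, including future ones. We require only that the resulting marked process be stationary under translations, so that the typical link $0$ and the Palm expectation $\mathbb E^0$ are defined.

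An *$M$-level policy*, $M\ge2$, takes its powers from a set of at most $M$ values in $[0,P_{\rm tx}]$ that contains zero. This set may depend on $\theta$, and $M=\infty$ allows the whole interval. The fixed-power transmitters of [1] have $M=2$.

All limits are taken as $\theta\to0$ with $\lambda=\theta^{-\beta}$ and with $\alpha,\beta,\xi,M,\sigma^2,P_{\rm tx}$ fixed. We write $\delta=2/\alpha$ and $h=\ln(1/\theta)$.

*Remark 1.* As in [1], decoding is governed by (1), with power-law path loss at all distances. Rate adaptation, relaying, and interference cancellation are outside the model.

### B. Age of Information

Let $G_i(t)$ be the generation slot of the freshest packet delivered by the end of slot $t$, or zero if there is none. The age is $A_i(t)=t+1-G_i(t)$, which is that of [1] shifted by one slot. If $T_n$ is the slot of the $n$th delivery on link $0$, the network average and peak AoI are

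$$
A^{\rm ave}=\mathbb E^0\Big[\limsup_{n\to\infty}\frac1n\sum_{t=1}^nA_0(t)\Big],\qquad
A^{\rm p}=\mathbb E^0\Big[\limsup_{N\to\infty}\frac1N\sum_{n=1}^NA_0(T_n-1)\Big].
$$

A link with finitely many deliveries has infinite peak age. Let $A^*$ be the infimum of $A^{\rm ave}$ over $M$-level policies.

For a set $S$ of slots, let $\tau_t(S)$ be its last element not exceeding $t$, or zero if there is none, and put $W_t(S)=t+1-\tau_t(S)$. Let $D(u)$ be $u$ minus the last arrival slot of link $0$ not exceeding $u$, with the same convention.

### C. Colorings of the Plane

A *pattern* is a jointly measurable random map $c$ from $\mathbb R^2$ to a finite set, with a law invariant under translations and rotations. Throughout, $x$ and $y$ are points at distance one. The law of $(c(x),c(y))$ does not depend on their choice and is symmetric.

A coloring with period $L$ in both coordinates becomes a *periodic pattern* after a uniform shift and rotation. We call it a *pixel pattern* if the coloring is constant on the squares of a grid.

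For patterns with colors $\{0,\dots,q-1\}$, define

$$
m_q=\inf_c\mathbb P\big(c(x)=c(y)\big),\qquad 
\rho_q=\frac{1-m_q}{2}=\sup_c\mathbb P\big(c(x)>c(y)\big).
$$

A *$q$-level schedule* of length $T$ is a pattern $c=(c_1,\dots,c_T)$ with values in $\{0,\dots,q-1\}^T$. Its set of *descents* is $S_c=\{t:c_t(x)>c_t(y)\}$. Define

$$
w_q=\sup_{T\ge1}\ \inf_c\ \frac1T\sum_{t=1}^T\mathbb E\,W_t(S_c),\qquad \chi_0=\min\{q:m_q=0\}. \tag{2}
$$

These constants involve no network parameter. Finally, $\chi$ is the least number of colors, with arbitrary color classes, for which no two points at distance one share a color.

## III. Analysis

### A. Preliminaries

We first show that simple patterns suffice.

**Lemma 1.** *For any real function $F$ of two colors, the infimum of $\mathbb EF(c(x),c(y))$ is the same over all patterns, periodic patterns, and pixel patterns.*

*Proof.* By invariance, the expectation equals the expected average of $F$ over unit segments starting in $[0,L)^2$. Choose a realization whose average is at most this value, and repeat its restriction to the square periodically. This affects a fraction at most $4/L$ of the segments. A measurable periodic coloring agrees with a pixel coloring outside a set of arbitrarily small density, and each endpoint is uniformly distributed. ∎

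It is proved in [10] that $m_2=1/3$, attained by alternating strips of width $\sqrt3/2$, that $m_3\ge1/11$, and that $\chi\le\chi_0$. The truncation above gives $m_q=0$ whenever some measurable $q$-coloring makes almost every unit segment bichromatic. The classical hexagonal coloring and de Grey's theorem [12] therefore give

$$
5\le\chi\le\chi_0\le7. \tag{3}
$$

*Remark 2.* The preprint [13] proves that $\chi\ge6$. It also shows that a proper $q$-coloring exists if and only if some measurable $q$-coloring makes almost every unit segment bichromatic; see the account in [14, §8.3.4]. Hence $\chi_0=\chi\in\{6,7\}$. Our theorems are stated with $\chi_0$ and do not depend on [13].

**Lemma 2.** *For $q\ge2$, we have $\frac32(1+m_q)\le w_q\le1/\rho_q\le3$. Moreover, $w_q=3/2$ if and only if $q\ge\chi_0$.*

*Proof.* A union bound gives $\mathbb P(W_t\le j)\le j\rho_q$ for $j\le t$. Thus, for $t\ge2$,
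$$\mathbb EW_t\ge1+(1-\rho_q)+(1-2\rho_q)=\tfrac32(1+m_q).$$
Independent copies of a pattern with descent probability $\rho$ give $\mathbb EW_t\le1/\rho$. This proves the upper bound, since $\rho_q\ge\rho_2=1/3$.

If $m_q=0$, use a pattern $c$ in odd slots and $q-1-c$ in even slots. A bichromatic segment descends in every other slot, and the two parities are equally likely, so its mean $W_t$ is $3/2$. For fixed $T$, the contribution of monochromatic segments can be made arbitrarily small. ∎

The number of colors available to the network is governed by the breakpoints

$$
\beta_k=\frac{k\delta}{k-1+\delta},\qquad 1=\beta_1>\beta_2>\cdots\downarrow\delta .
$$

Note that

$$
\beta<\beta_k\iff (k-1)(\beta/\delta-1)<1-\beta, \tag{4}
$$

and likewise with both inequalities reversed. The two sides have a physical meaning. To overcome the transmitters nearest its receiver, a link must exceed their power by a factor of about $\theta\lambda^{1/\delta}=\theta^{-(\beta/\delta-1)}$. Distant interference confines useful powers to a dynamic range of about $1/(\lambda\theta)=\theta^{-(1-\beta)}$.

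For an integer $q\ge2$, we use two conditions:

- $(\mathrm L_q)$: $\beta>\delta$, and either $M\le q$ or $\beta>\beta_q$.
- $(\mathrm U_q)$: $M\ge q$ and $\delta<\beta<\beta_{q-1}$.

The network has *$q$ usable levels* if both hold. For $\delta<\beta<1$, this is the case with
$$q=\min\big\{M,\ \min\{k:\beta_k<\beta\}\big\},$$
unless $\beta=\beta_k$ for some $k<M$. There are no exceptions when $M=2$.

### B. Structure of the Service Process

The next lemma is the main step. It says that no policy serves links better than a schedule of colorings that ignores the arrivals.

**Lemma 3.** *Assume $(\mathrm L_q)$. Fix $T\ge1$ and $k\ge0$. Let $F(S,a)\ge0$ be a function of $S\subseteq\{1,\dots,T\}$ and $a\in\{0,1\}^{T+k}$ that does not increase when $S$ is enlarged. For $s\ge k$, let $S_0$ contain those $t\in\{1,\dots,T\}$ for which link $0$ succeeds in slot $s+t$. Let $a_0$ list its arrivals in slots $s-k+1,\dots,s+T$. Then, uniformly over $s$ and over $M$-level policies,*

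$$
\mathbb E^0F(S_0,a_0)\ge\inf_c\mathbb EF(S_c,a)-o(1).
$$

*Here $c$ ranges over $q$-level schedules of length $T$, and $a$ is a Bernoulli$(\xi)$ sequence independent of $c$.*

*Proof.* See Appendix A. ∎

For the opposite direction, we introduce the *power-map protocol*. It has parameters $\Gamma\ge1$ and $p\in(0,1)$. It uses a sequence of maps $c_t$ with colors $0,\dots,q-1$, jointly invariant in law and independent of the network. In slot $t$, a transmitter with a non-empty buffer and color $k=c_t(X_i)\ge1$ transmits with probability $p$, at power $P_{\rm tx}\Gamma^{k-q+1}$. Color zero means silence. The access decision requires only the node's own position and a common clock and random seed.

Fix $\eta\in(0,1)$. Call slot $t$ *clear* if $c_t(z)<c_t(X_0)$ whenever $\|z-y_0\|\le\eta$. For pixel patterns, each descent of the segment $(X_0,y_0)$ is almost surely clear for sufficiently small $\eta$.

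**Lemma 4.** *Under the power-map protocol there are events $E_t$ with the following properties.*

1. *Given $\Phi$, they are independent, have a common probability $\mu=\mu(\Phi)$, and are independent of the maps and arrivals.*
2. *If slot $t$ is clear and $E_t$ occurs, link $0$ delivers a packet unless its buffer is empty.*
3. *Under $(\mathrm U_q)$, one can choose $\Gamma$ and $p$ so that $\mathbb E^0[1/\mu]\to1$. If $q=2$ and $\beta\ge1$, one can choose them so that $\mathbb E^0[1/\mu]=O(\lambda\theta)$.*

*Proof.* See Appendix B. ∎

Let $S$ be the set of clear slots in which $E_t$ occurs. Under LCFS-PR, the latest arrival has been delivered by the end of each slot in $S$. Therefore

$$
A_0(t)\le W_t(S)+D(\tau_t(S)). \tag{5}
$$

The inequality remains true if the maps, events, and arrivals are extended to all integer times and $\tau_t$ and $D$ are defined from the extended sequences. Suppose that the maps are i.i.d. and each slot is clear with probability $\rho$. Given $\Phi$, the right side of (5) is then stationary and ergodic, so

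$$
A^{\rm ave}\le\frac1\xi-1+\frac1\rho\,\mathbb E^0[1/\mu]. \tag{6}
$$

### C. Stable Region and AoI

Let $f^*(\xi)$ be the supremum, over $M$-level FCFS policies, of the probability that the typical link has finite time-average age.

**Theorem 1.** *Suppose that the network has $q$ usable levels. Then $\rho_q$ is the critical update frequency, in the sense that*

$$
f^*(\xi)\to1\ \text{ if }\xi<\rho_q,\qquad \limsup f^*(\xi)\le\rho_q/\xi<1\ \text{ if }\xi>\rho_q .
$$

*At $\xi=1$, the infimum of $A^{\rm p}$ over $M$-level policies tends to $1/\rho_q$. For $M=2$ and every $\beta\in(\delta,1)$, these two constants are $1/3$ and $3$.*

*Proof.* Apply Lemma 3 with $T=1$, $k=0$, and $F=\mathbf 1\{S=\emptyset\}$. The success probability in each slot is at most $\rho_q+o(1)$. Let $R$ be the lower limit of the number of deliveries per slot on link $0$. Fatou's lemma gives $\mathbb E^0R\le\rho_q+o(1)$.

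Suppose that $R<\xi$ under FCFS. By the law of large numbers for the arrivals, there is an $\varepsilon>0$ with $A_0(t)\ge\varepsilon t$ infinitely often. Since age rises by at most one per slot, its time average is unbounded. Hence $\xi f^*(\xi)\le\rho_q+o(1)$.

For the peak age, $A_0(T_n-1)\ge T_n-T_{n-1}$, where $T_0=0$. Thus $A^{\rm p}\ge\mathbb E^0[1/R]\ge1/\mathbb E^0R$.

Conversely, fix $0<\rho<\rho_q$. By Lemma 1, i.i.d. pixel maps and a small $\eta$ make each slot clear with probability at least $\rho$. Under FCFS, additional service can only advance departures. The age is therefore at most that of a Geo/Geo/1 queue with service probability $\rho\mu$, whose average is finite when $\rho\mu>\xi$. If $\rho>\xi$, Lemma 4 shows that this event has probability tending to one.

Finally, at $\xi=1$ under LCFS-PR, each peak equals $T_n-T_{n-1}$. Hence $A^{\rm p}\le\mathbb E^0[1/(\rho\mu)]\to1/\rho$. ∎

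The average AoI also depends on how evenly the deliveries are spaced. The constant $w_q$ accounts for this.

**Theorem 2.** *If the network has $q$ usable levels, then for every $\xi\in(0,1]$,*

$$
\lim_{\theta\to0}A^*=\frac1\xi-1+w_q .
$$

*The lower bound requires only $(\mathrm L_q)$. The upper bound requires only $(\mathrm U_q)$ and is approached by power-map protocols under LCFS-PR.*

*Proof.* See Appendix C. ∎

In the limit, therefore, knowledge of the other nodes, their buffers, and the channel gives no advantage over a common map.

**Corollary 1.** *Let $M=\infty$ and*

$$
\beta^*=\beta_{\chi_0-1}=\frac{2(\chi_0-1)}{(\chi_0-2)\alpha+2}.
$$

*If $\delta<\beta<\beta^*$, then $A^*\to1/\xi+1/2$. If $\beta>\beta^*$, then $\liminf A^*>1/\xi+1/2$. By comparison, for $M=2$ and $\delta<\beta<1$, the limit lies between $1/\xi+1$ and $1/\xi+2$.*

*Proof.* For $\delta<\beta<\beta^*$, condition $(\mathrm U_{\chi_0})$ holds, as does $(\mathrm L_q)$ for large $q$. For $\beta>\beta^*$, condition $(\mathrm L_{\chi_0-1})$ holds. Apply Theorem 2 and Lemma 2. ∎

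### D. Special Case Study

*1) Uncoordinated Access.* Call a policy *uncoordinated* if, given $\Phi$, each link draws a power in every slot from its own fixed distribution and uses it whenever its buffer is non-empty. The draws are independent of each other and of the arrivals and fades. The distributions may depend on all of $\Phi$. This class contains ALOHA, locally adaptive ALOHA, and their combinations with static or independently randomized power control. It does not contain carrier sensing or age-dependent access.

**Theorem 3.** *Let $\beta>\delta$. There is a constant $\kappa>0$ such that, for small $\theta$, every uncoordinated policy satisfies*
$$A^{\rm ave}\ge \kappa\,\lambda\theta^\delta/h .$$
*Under FCFS, its typical link has infinite time-average age with probability at least $1/4$.*

*Proof.* See Appendix D. ∎

For $\delta<\beta<1$, power maps thus improve on the best tuning of the protocol in [1] by a factor of order at least $\theta^{-(\beta-\delta)}/h$.

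*2) Sparser and Denser Networks.* The next result describes the optimum on either side of the range treated above.

**Theorem 4.** *Let $M\ge2$. If $0<\beta<\delta$, then $A^*\to1/\xi$. If $\beta\ge1$, there are constants $\kappa,C>0$ such that $\kappa\lambda\theta/h\le A^*\le C\lambda\theta$ for small $\theta$.*

*Proof.* See Appendix E. ∎

*3) Deadlines at Fixed Power.* Let $M=2$ and $\xi=1$. Call a deadline of $k$ slots *attainable* if some family of policies makes

$$
V_k=\mathbb E^0\Big[\limsup_{n\to\infty}\tfrac1n\,\#\{t\le n:A_0(t)>k\}\Big]
$$

tend to zero. The combinatorial step in the next proof is the antichain argument used for arc colorings by Poljak and Rödl [15].

**Theorem 5.** *Let $M=2$, $\xi=1$, and $\delta<\beta<1$. The deadline $k$ is attainable if and only if $\binom{k}{\lfloor k/2\rfloor}\ge\chi_0$. Thus five slots are attainable, three are not, and four are attainable exactly when $\chi_0\le6$.*

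*Proof.* Put $b=\binom{k}{\lfloor k/2\rfloor}$. By the theorems of Sperner and Dilworth, $\{0,1\}^k$ can be partitioned into $b$ chains in the coordinatewise order. For any two-level schedule of length $k$, the words $c(x)$ and $c(y)$ lie in the same chain with probability at least $m_b$. By symmetry, $c(x)\le c(y)$ with probability at least $m_b/2$, and there is then no descent. Lemma 3 with $F=\mathbf 1\{S=\emptyset\}$ and the reverse Fatou lemma give $V_k\ge m_b/2-o(1)$. This proves necessity.

Suppose that $m_b=0$. Choose a pixel pattern with $b$ colors and monochromatic probability at most $\varepsilon$. Assign distinct binary words of length $k$ and weight $\lfloor k/2\rfloor$ to its colors, and repeat the resulting maps with period $k$. Any two such words have a position in which the first is one and the second is zero. For small $\eta$, link $0$ therefore has a residue class of clear slots modulo $k$ with probability at least $1-2\varepsilon$. Under LCFS-PR, Lemma 4 gives $V_k\le2\varepsilon+\mathbb E^0[1-\mu]=2\varepsilon+o(1)$. The last assertion follows from (3). ∎

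## IV. Numerical Results

Table II evaluates the results for $\alpha=4$ and unrestricted power levels. No simulation is involved. Entries marked † use the preprint [13].

**Table II. Limits for $\alpha=4$ and $M=\infty$**

| Range of $\beta$ | Usable levels | Critical frequency | $\lim A^*$ at $\xi=1$ |
|---|---|---|---|
| $(1/2,\,6/11)$ | $\ge7$ | $1/2$ | $3/2$ |
| $(6/11,\,5/9)$ | 6 | $1/2$ iff $\chi=6$ † | $3/2$ iff $\chi=6$ † |
| $(5/9,\,4/7)$ | 5 | $<1/2$ † | $>3/2$ † |
| $(4/7,\,3/5)$ | 4 | $<1/2$ | $>3/2$ |
| $(3/5,\,2/3)$ | 3 | $\le5/11$ | $\ge18/11$ |
| $(2/3,\,1)$ | 2 | $1/3$ | in $[2,3]$ |

Uncoordinated access has diverging AoI in every row. The second row shows that, given [13], deciding whether the limiting age there equals $3/2$ is equivalent to settling the Hadwiger–Nelson problem.

The Monte Carlo estimates in [11] give monochromatic probabilities of about $0.121$ and $0.0102$ for hexagonal three- and four-colorings. They suggest $\rho_3\ge0.439$ and $\rho_4\ge0.494$. Three nonzero powers, when usable, thus appear to recover almost all of the throughput gain available from power control.

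## V. Conclusion

We determined how far scheduling and power control can improve the AoI of the network in [1] when the threshold vanishes and the density grows polynomially. For $2/\alpha<\beta<1$, common power maps turn a diverging AoI into a bounded one. Away from the breakpoints, no policy has a smaller limit. Power control raises the critical update frequency from $1/3$ to at most $1/2$, in steps governed by colorings of the plane.

For $q<\chi_0$, the constant $w_q$ is characterized by (2) and bounded by Lemma 2, but we have not evaluated it. The value of $w_2$, the behavior at the breakpoints, and the speed of convergence in $\theta$ remain open.

## Appendix

### A. Proof of Lemma 3

Fix $L\ge10$ and put $B=[0,L)^2$. Call a link *internal* if both endpoints lie in $B$. Internal links form a Poisson process with intensity $\lambda\nu$. The measure $\nu$ is symmetric in the two endpoints and has mass between $(L-2)^2$ and $L^2$.

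*Step 1: Exceptional links.* Divide $B$ into $n$ square cells of side $\ell$, with $h^3\le\lambda\ell^2\le2h^3$. For small $\theta$ this is possible, the endpoints of each link lie in different cells, and $n\le\lambda L^2/h^3$. Put $K=\lceil h^2\rceil$ and $K'=\lceil\lambda/h\rceil$.

Fix a slot. An internal link $i$ is *regular* if:

- $H_{ii}\le h$;
- fewer than $K/2$ transmitters in the cell of $y_i$ have $H_{ji}<h^{-2}$;
- fewer than $K'/2$ transmitters $j\ne i$ in $B$ have $H_{ji}<h^{-2}$.

By Slivnyak's theorem and Markov's inequality, these conditions fail with probabilities at most $\theta$, $4/h$, and $2L^2/h$. They do not involve the policy.

Let $U$ be the $K'$th largest power in $B$, and let $u_z$ be the $K$th largest power in cell $z$. Each is zero if there are too few transmitters. Put $v_z=\min\{u_z,U\}$. At most $nK+K'=O(\lambda/h)$ transmitters exceed the value $v_z$ of their cell. Call an internal link *exceptional* if it has such a transmitter or is not regular. The expected number of exceptional links is $o(\lambda)$, uniformly over policies.

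*Step 2: Extracting a coloring.* Consider a successful, non-exceptional internal link $i$ from cell $z$ to cell $z'$. Its power is positive. If $u_{z'}>0$, at least $K/2$ transmitters in $z'$ have power at least $u_{z'}$ and fade at least $h^{-2}$. Hence (1) gives

$$
P_i>\Gamma_0u_{z'},\qquad \Gamma_0=\frac{\theta(\sqrt2\,\ell)^{-\alpha}}{2h}=\theta^{1-\beta/\delta+o(1)} .
$$

Similarly, if $U>0$, at least $K'/2-1\ge K'/4$ other transmitters in $B$ have power at least $U$ and fade at least $h^{-2}$. Hence

$$
P_i>\gamma_0U,\qquad \gamma_0=\frac{\lambda\theta(\sqrt2L)^{-\alpha}}{4h^4}=\theta^{1-\beta+o(1)} .
$$

Both inequalities also hold when their right sides vanish. Since $P_i\le v_z$,

$$
v_z>\max\{\Gamma_0v_{z'},\ \gamma_0U\}. \tag{7}
$$

As $\beta>\delta$, we have $\Gamma_0>1$ for small $\theta$.

If $M\le q$, the numbers $v_z$ take at most $q$ values. Color each cell by the rank of its value. By (7), the color of $z$ exceeds that of $z'$.

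If $\beta>\beta_q$, then (4) gives $\gamma_0\Gamma_0^{q-1}\ge1$ for small $\theta$. Color each cell $z$ by the number of $j\in\{0,\dots,q-2\}$ with $v_z>\gamma_0U\Gamma_0^j$. If $z'$ has color $j$, then (7) gives $v_z>\gamma_0U\Gamma_0^j$. Since $v_z\le U$, this forces $j\le q-2$, and $z$ has color at least $j+1$.

Applying this construction in each of the $T$ slots yields cell colorings $c=(c_1,\dots,c_T)$. Apart from $o(\lambda)$ links in expectation, every internal link succeeds only at its descents.

*Step 3: A uniform law of large numbers.* The coloring depends on the links and their arrivals, so we need an estimate that holds for all colorings at once. Consider any partition of $B$ into $n\le\lambda L^2/h^3$ cells. For an assignment $u$ of $T$ real labels to each cell, put $S_u(x,y)=\{t:u_t(x)>u_t(y)\}$. Write $\bar F(S)=\mathbb EF(S,a)$. We claim that

$$
\mathbb E\sup_u\Big|\sum_{i\text{ internal}}F\big(S_u(X_i,y_i),a_i\big)-\lambda\int\bar F(S_u)\,d\nu\Big|=o(\lambda). \tag{8}
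$$

Only the order of the labels matters. There are therefore at most $n^{nT}=\exp(O(\lambda/h^2))$ assignments to consider. For each one, the sum is compound Poisson with bounded terms, an expected count of $O(\lambda)$, and the displayed mean. By Bernstein's inequality, a deviation of $\varepsilon\lambda$ has probability at most $2e^{-\kappa_\varepsilon\lambda}$, with $\kappa_\varepsilon>0$ independent of the assignment.

A union bound shows that the supremum divided by $\lambda$ tends to zero in probability. This ratio is at most $(N/\lambda+L^2)\max F$, where $N$ counts the internal links. Its second moment is bounded, and (8) follows.

*Step 4: Conclusion.* Let $F_*$ be the infimum in the lemma. The periodic extension of any realization of $c$ defines a schedule, so
$$\int\bar F(S_c)\,d\nu\ge L^2F_*-4L\max F.$$
Campbell's formula, the monotonicity of $F$, Step 2, and (8) now give

$$
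\lambda L^2\,\mathbb E^0F(S_0,a_0)=\mathbb E\sum_{X_i\in B}F(S_i,a_i)\ge\lambda\big(L^2F_*-4L\max F\big)-o(\lambda).
$$

None of the error bounds depends on $s$ or the policy. Divide by $\lambda L^2$, let $\theta\to0$, and then let $L\to\infty$. ∎

### B. Proof of Lemma 4

Let $b_j$ be the Bernoulli$(p)$ access coin of link $j$ in slot $t$, tossed whether or not it is needed. Define

$$
g(z)=\theta\|z\|^{-\alpha}\big(\Gamma^{-1}\mathbf 1\{\|z\|\le\eta\}+\Gamma^{q-2}\mathbf 1\{\|z\|>\eta\}\big),\qquad n_0=\frac{\theta\sigma^2\Gamma^{q-2}}{P_{\rm tx}},
$$

$$
E_t=\Big\{b_0=1,\ \ H_{00}>n_0+\sum_{j\ne0}b_jH_{j0}\,g(X_j-y_0)\Big\}.
$$

These events involve only $\Phi$ and the coins and fades of their own slots. This proves the first property.

If link $0$ transmits in a clear slot, then $P_0\ge P_{\rm tx}\Gamma^{2-q}$. Moreover, $P_j/P_0\le\Gamma^{-1}$ within distance $\eta$ of $y_0$, and $P_j/P_0\le\Gamma^{q-2}$ elsewhere. Thus $E_t$ implies (1), whatever the states of the other queues.

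For the third property we use the standard local delay calculation [16]. Averaging over coins and fades gives

$$
\mu=pe^{-n_0}\prod_{j\ne0}\Big(1-p+\frac{p}{1+g(X_j-y_0)}\Big).
$$

The generating functional of the Poisson process then yields

$$
\mathbb E^0\Big[\frac1\mu\Big]=\frac1p\exp\Big(n_0+\lambda\int_{\mathbb R^2}\frac{p\,g(z)}{1+(1-p)g(z)}\,dz\Big). \tag{9}
$$

Outside the disk of radius $\eta$, bound the integrand by $pg$. For the part inside it, extend the integral to the plane and rescale. The exponent in (9) is then at most

$$
C\big[\theta\Gamma^{q-2}+p\lambda\theta\Gamma^{q-2}+\lambda(\theta/\Gamma)^\delta(1-p)^{\delta-1}\big], \tag{10}
$$

where $C$ does not depend on $\theta$.

Under $(\mathrm U_q)$, (4) lets us choose $\gamma>\beta/\delta-1$ with $(q-2)\gamma<1-\beta$. Set $\Gamma=\theta^{-\gamma}$ and $p=1-1/h$. All three terms of (10) tend to zero.

If $q=2$ and $\beta\ge1$, set $\Gamma=\theta\lambda^{1/\delta}$ and $p=1/(2\lambda\theta)$. Then (10) is bounded. ∎

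### C. Proof of Theorem 2

*Lower bound.* Fix $T$, $k$, and $s\ge k$. A delivered packet must have arrived no later than the last success. With $S_0$ as in Lemma 3, this gives

$$
A_0(s+t)\ge W_t(S_0)+\min\{k,\ D(s+\tau_t(S_0))\},\qquad 1\le t\le T .
$$

Let $F(S_0,a_0)$ be the average of the right side over $t$. It depends only on the stated arguments and is at most $T+k+1$. It does not increase with $S_0$, since raising $\tau_t$ by one lowers $W_t$ by one and raises the second term by at most one.

When the arrivals are independent of the set of slots, the second term has mean $\sum_{j=1}^k(1-\xi)^j$. Apply Lemma 3 to consecutive windows, and apply the reverse Fatou lemma to the bounded variables $F$. We obtain

$$
\liminf A^*\ge\inf_c\frac1T\sum_{t=1}^T\mathbb EW_t(S_c)+\sum_{j=1}^k(1-\xi)^j .
$$

Let $k\to\infty$ and take the supremum over $T$.

*Upper bound.* By Lemmas 1 and 2, there is a pixel schedule $c$ of length $T$ with

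$$
\sum_{t=1}^T\mathbb EW_t(S_c)\le Tw_q+1\le4T. \tag{11}
$$

Form a frame from a copy of $c$ followed by $n=\lceil\sqrt T\rceil$ independent strip patterns, each with descent probability $1/3$. Use independent frames over all integer times. The strips limit the age carried from one frame to the next.

First suppose that every descent provides service, and let $\widetilde W$ be the resulting version of $W$. Let $Z$ be its value at the end of the preceding frame. It has a geometric tail, and
$$\mathbb EZ\le3+(2/3)^n(T+\mathbb EZ).$$
Hence $\mathbb EZ=O(1)$ as $T\to\infty$.

In the first $T$ slots of a frame,
$$\widetilde W_t\le W_t(S_c)+Z\,\mathbf 1\{\tau_t(S_c)=0\},$$
where $Z$ is independent of $c$. On the event in the indicator, $W_t(S_c)=t+1$. Splitting the sum at $\sqrt T$ and using (11) gives $\sum_t\mathbb P(\tau_t(S_c)=0)\le5\sqrt T$.

In the $j$th strip slot, the mean of $\widetilde W$ is at most $3+(2/3)^j\,\mathbb E[W_T(S_c)+Z]$. Since $W_T^2\le2\sum_{t\le T}W_t$, (11) gives $\mathbb EW_T(S_c)\le\sqrt{8T}$. Summing these bounds, the mean of $\widetilde W$ averaged over a frame is

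$$
\bar w\le w_q+O(T^{-1/2}).
$$

Now fix $T$ and count only clear slots in which $E_t$ occurs. Given $\Phi$, the corresponding frame average is a function $\bar w(\mu,\eta)$, non-increasing in $\mu$. For small $\eta$, a strip slot is clear with probability at least $1/4$. The probability of $j$ consecutive slots without service is then at most $(1-\mu/4)^{\lfloor j/(T+n)\rfloor}$. Consequently $\bar w(\mu,\eta)\le4(T+n)/\mu$. By dominated convergence, $\bar w(\mu,\eta)\to\bar w$ as $(\mu,\eta)\to(1,0)$.

Inequality (5) and the ergodic theorem for the frame shift give

$$
A^{\rm ave}\le\frac1\xi-1+\mathbb E^0\bar w(\mu,\eta).
$$

Since $1/\mu\ge1$, Lemma 4 implies that $1/\mu\to1$ in $L^1$. The event $\{\mu<1-\varepsilon\}$ therefore contributes $o(1)$ to the expectation, and

$$
\limsup A^*\le\frac1\xi-1+\bar w(1-\varepsilon,\eta).
$$

Let $\varepsilon,\eta\to0$ and then $T\to\infty$. ∎

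### D. Proof of Theorem 3

We begin with an elementary bound. Suppose that a link succeeds with probability at most $s>0$ in every slot. Then $\mathbb P(A(t)\le j)\le js$ for $t\ge j$. With $J=\lceil1/s\rceil$, this gives $\mathbb E\min\{A(t),J\}\ge\sum_{j=0}^{J-1}(1-js)\ge1/(2s)$ for large $t$. By the reverse Fatou lemma,

$$
\mathbb E\Big[\limsup_{N\to\infty}\frac1N\sum_{t\le N}A(t)\Big]\ge\frac1{2s}. \tag{12}
$$

Take $L=10$ and divide $B$ into $n=O(\theta^{-\delta})$ square cells of diameter at most $\theta^{1/\alpha}$. Condition on $\Phi$, write $\tilde P_j$ for the power drawn by link $j$, and put $K=(2/\xi)\ln\lambda$. For each cell $z$, define

$$
u_z=\sup\Big\{u>0:\sum_{X_j\in z}\mathbb P(\tilde P_j\ge u\mid\Phi)\ge K\Big\},
$$

with $\sup\emptyset=0$. If $u_z>0$, the sum at $u=u_z$ is at least $K$, by left continuity. The probabilities $\pi_j=\mathbb P(\tilde P_j>u_z\mid\Phi)$ sum to at most $K$ over the cell.

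Consider an internal link $i$ from $z$ to $z'$ with $u_z\le u_{z'}$. Let $\mathcal J$ be the set of transmitters in $z'$ that have a new arrival in the current slot and draw a power of at least $u_{z'}$. For $i$ to succeed, one of the following must occur:

- $\tilde P_i>u_z$;
- $0<\tilde P_i\le u_{z'}$ and $H_{ii}>\sum_{j\in\mathcal J}H_{ji}$.

The second event is empty if $u_{z'}=0$. Otherwise its probability is at most $\mathbb E[2^{-|\mathcal J|}\mid\Phi]\le e^{-\xi K/2}=1/\lambda$. Success therefore requires an event of probability at most $s_i=\pi_i+1/\lambda$. Given $\Phi$, these events are i.i.d. over slots.

Since $\beta>\delta$, the partition satisfies the hypothesis of (8). By symmetry, pairs with $u(x)\le u(y)$ have $\nu$-measure at least $(L-2)^2/2=32$ under every labeling. Thus, with probability tending to one, at least $30\lambda$ internal links satisfy $u_z\le u_{z'}$.

Choose $\lceil\lambda\rceil$ of them. Their values $s_i$ sum to at most $nK+2$. Campbell's formula, (12), and the Cauchy–Schwarz inequality give

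$$
100\lambda\,A^{\rm ave}\ge(1-o(1))\frac{\lambda^2}{2(nK+2)} .
$$

As $nK=O(\theta^{-\delta}h)$, the first assertion follows.

At most $2nK/\xi=o(\lambda)$ links have $\pi_i\ge\xi/2$. All others among the $30\lambda$ links have throughput below $\xi$ almost surely. As in the proof of Theorem 1, their FCFS time-average age is infinite. By Campbell's formula, the Palm probability of infinite age is at least $0.3-o(1)$. ∎

### E. Proof of Theorem 4

Let $\beta<\delta$ and use ordinary ALOHA at power $P_{\rm tx}$, with $p=1-1/h$ and LCFS-PR. The argument of Appendix B applies in every slot with $\Gamma=1$. Since $\lambda\theta^\delta\to0$ polynomially, it gives $\mathbb E^0[1/\mu]\to1$. Then (6), with $\rho=1$, yields $\limsup A^*\le1/\xi$. Conversely, $A_0(t)\ge1+D(t)$, whose time average is $1/\xi$.

Now let $\beta\ge1$. Independent strip patterns, Lemma 4, and (6) give $A^*=O(\lambda\theta)$.

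For the lower bound, suppose that $k$ links with transmitters in a unit square succeed in one slot. List them as $i_1,\dots,i_k$ in order of non-increasing power. All their transmitter–receiver distances are less than three, so (1) implies

$$
H_{i_ri_r}>3^{-\alpha}\theta\sum_{l<r}H_{i_li_r},\qquad r=1,\dots,k .
$$

For a given ordered tuple, these events involve disjoint fades and do not involve the policy. Their joint probability is $(1+3^{-\alpha}\theta)^{-k(k-1)/2}$. The expected number of ordered tuples is $\lambda^k$. The probability of at least $k$ successes is therefore at most

$$
\big[\lambda(1+3^{-\alpha}\theta)^{-(k-1)/2}\big]^k .
$$

This is at most $2^{-k}$ once $k\ge1+2\ln(2\lambda)/\ln(1+3^{-\alpha}\theta)$. The expected number of successes per unit area is thus $O(h/\theta)$. The typical link succeeds with probability $O(h/(\lambda\theta))$, and (12) completes the proof. ∎
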